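# Every Dynamic Reed–Muller Code Achieves the Capacity of the Erasure Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dynamic Reed–Muller (dRM) code keeps the information set of a Reed–Muller (RM) code and lets each frozen bit depend on earlier input bits. This work asks how bad the worst choice of these dependencies can be. Over the binary erasure channel (BEC), every choice, linear or not, is shown to achieve capacity under maximum-likelihood decoding. At length $N=2^n$ and gap to capacity $\gamma\ge 1/\sqrt n$, the block error probability is at most $2^{n-2^{\gamma\sqrt n}}$. The proof uses no symmetry of the code. It rests on an entropy inequality that lets erasure probabilities polarize more slowly than under successive cancellation. For every linear dRM code over the BEC, the mean logarithm of the list length in successive cancellation list decoding also meets the lower bound of Coşkun and Pfister, up to $o(N)$, at every stage.

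Over other binary memoryless symmetric channels, linearity matters. All linear dRM codes are reliable below the cutoff rate. If nonlinear dependencies are allowed, the worst-case threshold rate is exactly the probability that the channel output determines the input. Whether all linear dRM codes achieve capacity beyond the BEC is left open.

## I. Introduction

Polar codes [1] owe their short-length performance to successive cancellation list (SCL) decoding [2] and to precoding. A general form of precoding uses dynamic frozen bits, whose values depend on earlier input bits [3]. It works particularly well with the information set of an RM code, as in polarization-adjusted convolutional codes [4] and in the dRM ensemble [5]. Coşkun and Pfister [6] analyzed the list size of such codes through a conditional entropy $\bar D_m$. In their simulations over the BEC, randomly drawn dRM codes and the RM code behave almost identically.

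This suggests the question: "Can any choice of dynamic frozen bits ruin an RM code?"

RM codes achieve capacity over the BEC [7] and over all binary memoryless symmetric (BMS) channels [8], [9]. These proofs use symmetries that dynamic frozen bits need not respect. For precoded codes, it is known that the minimum distance does not decrease [10], and the ensemble-average weight spectrum can be computed [11]. Neither fact gives a positive noise threshold for the worst code. The upper bound in [6] does hold for every code, but at the last decoding stage it is linear in $N$ (see Remark 1).

We show that, over the BEC, the information set alone guarantees capacity under maximum-likelihood (ML) decoding.

- For every decreasing information set of rate $R$ and arbitrary frozen functions, the equivocation at erasure probability $1-R$ is at most $K_1-K_0$. Here $K_0$ and $K_1$ count the information bits in the two halves of the input (Theorem 2).
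- For the RM information set, the block error probability vanishes below capacity, uniformly over all frozen functions (Theorem 3).
- For linear dRM codes, $\bar D_m/N$ is asymptotically the same for all codes and is given by the recursive approximation in [6] (Theorem 4 and Corollary 3). The lower bound of [6] was already known to force exponential lists for RM codes [12]. We match it from above for the whole ensemble.

For a general BMS channel, we show that all linear dRM codes reach the cutoff rate (Corollary 4). We also find the exact worst-case threshold for unrestricted frozen functions (Theorem 5). It is zero for the binary symmetric channel (BSC) and the binary-input Gaussian channel.

The closest earlier work is by Hassani, Kudekar, Mondelli and Urbanke [13], who prove that the RM code has gap to capacity $N^{-1/2+o(1)}$ over the BEC. For that code, their bound is far sharper than ours. Their Lemma 4.1 interpolates between identical and independent erasures on the two halves of a Plotkin code with nested linear components. Our Theorem 1 uses the same kind of interpolation. The new points are that the comparison holds for every input distribution, and that iterating it proves capacity without nesting, linearity or symmetry.

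Section II gives the background. Section III analyzes the worst code over the BEC, and Section IV treats the list size. General BMS channels are considered in Section V, and Section VI concludes.

## II. Background

We write $[N]=\{1,\dots,N\}$ and $x_i^j=(x_i,\dots,x_j)$. The subvector indexed by $\mathcal S$ is $x_{\mathcal S}$, and $x_{\sim j}$ omits the $j$-th entry. Entropies are in bits, $h$ is the binary entropy function, and $(a)^+=\max\{a,0\}$.

### A. Polar and Reed–Muller Codes

Let $N=2^n$ and $\boldsymbol G_N=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]^{\otimes n}$. Bit reversal only permutes code bits and is omitted. The word $x=u\boldsymbol G_N$ satisfies

$$x=(x'\oplus x'',\,x''),\qquad x'=u_1^{N/2}\boldsymbol G_{N/2},\qquad x''=u_{N/2+1}^{N}\boldsymbol G_{N/2}. \tag{1}$$

The synthetic channels of a BMS channel $W$ are denoted by $W_N^{(i)}$, with entropies $H(W_N^{(i)})$. For the BEC$(\epsilon)$, these entropies are erasure probabilities $\epsilon_N^{(i)}$.

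An index $i\in[N]$ is identified with the binary expansion $b_1\cdots b_n$ of $i-1$, most significant digit first. An information set $\mathcal A\subseteq\{0,1\}^n$ has size $K$, rate $R=K/N$ and complement $\mathcal F$. For a prefix $s$, let $\mathcal A_s=\{b:sb\in\mathcal A\}$ and $K_s=|\mathcal A_s|$.

The RM information set $\mathcal A(r,n)$ consists of the strings with at most $r$ zeros, and is empty for $r<0$. Its rate is $R(r,n)=2^{-n}\sum_{j\le r}\binom nj$, and

$$\mathcal A(r,n)_0=\mathcal A(r-1,n-1),\qquad \mathcal A(r,n)_1=\mathcal A(r,n-1). \tag{2}$$

We use the standard estimate $\binom nj\le 2^n/\sqrt{n+1}$.

### B. Dynamic Frozen Bits

**Definition 1.** An *$\mathcal A$-code* is a set

$$\{u\boldsymbol G_N:\ u_i=\phi_i(u_1^{i-1})\text{ for all }i\in\mathcal F\},$$

where the $\phi_i$ are arbitrary Boolean functions. It is *linear* if all $\phi_i$ are linear. A *dRM code* is an $\mathcal A(r,n)$-code.

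An $\mathcal A$-code has $2^K$ codewords. The linear dRM codes form the ensemble in [6, Def. 1].

Codewords are sent with equal probability. We write $P_B$ for the ML block error probability, with ties counted as errors. Over the BEC$(\epsilon)$, define the worst-case equivocation

$$\Phi(\mathcal A,\epsilon)\triangleq\max_{\mathcal A\text{-codes}}H(X|Y).$$

The posterior is uniform over the compatible codewords, so its entropy is at least one whenever decoding fails. Hence $P_B\le\Phi(\mathcal A,\epsilon)$ for every $\mathcal A$-code.

### C. Entropies over the Erasure Channel

Let $X$ have any distribution on $\{0,1\}^N$, and put $g(\mathcal E)=H(X|X_{[N]\setminus\mathcal E})$. Then $H(X|Y)$ is the mean of $g$ over the erased set. For $j\notin\mathcal E$, we have

$$g(\mathcal E\cup\{j\})-g(\mathcal E)=H\big(X_j\,|\,X_{[N]\setminus(\mathcal E\cup\{j\})}\big). \tag{3}$$

This increment lies in $[0,1]$ and is nondecreasing in $\mathcal E$. Consequently, the derivative

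$$\frac{d}{d\epsilon}H(X|Y)=\sum_{j=1}^N H(X_j|Y_{\sim j}) \tag{4}$$

lies in $[0,N]$ and is nondecreasing in $\epsilon$.

### D. Successive Cancellation List Decoding

Consider a linear $\mathcal A$-code over the BEC. As in [6], let $U_1^N$ be uniform, and reveal the offset $S_i=U_i\oplus\phi_i(U_1^{i-1})$ when the decoder reaches $i\in\mathcal F$. With $\mathcal F^{(m)}=\mathcal F\cap[m]$, define

$$\bar D_m\triangleq H(U_1^m|Y,S_{\mathcal F^{(m)}})=H(U_1^m|Y)-H(S_{\mathcal F^{(m)}}|Y).$$

After stage $m$, the unpruned list is an affine space whose dimension $D_m$ has mean $\bar D_m$ [6, Sec. III-B]. By the chain rule,

$$\epsilon_N^{(m)}-\mathbb 1_{\mathcal F}(m)\le \bar D_m-\bar D_{m-1}\le\epsilon_N^{(m)}. \tag{5}$$

Since $\bar D_j\ge0$, it follows that

$$\bar D_m\ge\underline D_m\triangleq\max_{0\le j\le m}\sum_{i=j+1}^m\big(\epsilon_N^{(i)}-\mathbb 1_{\mathcal F}(i)\big). \tag{6}$$

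This is the lower bound of [6], restarted whenever it would become negative. It is used in this form for code design [14].

## III. Analysis of the Worst Code

Successive cancellation splits an erasure probability $\epsilon$ into $\epsilon\pm\epsilon(1-\epsilon)$. The rate of an RM code splits only into $R\pm O(1/\sqrt n)$. We remove this mismatch by showing that every smaller split of $\epsilon$ also gives an upper bound.

### A. Polarization at an Adjustable Speed

**Theorem 1.** *Let $X=(X'\oplus X'',X'')$ have any distribution, and let $0\le\delta\le\epsilon(1-\epsilon)$. Let $Y$, $Y'$ and $Y''$ be observations of $X$, $X'$ and $X''$ through BECs with erasure probabilities $\epsilon$, $\epsilon+\delta$ and $\epsilon-\delta$, respectively. Then*

$$H(X|Y)\le H(X'|Y')+H(X''|Y'',X'). \tag{7}$$

*In particular, every information set with $n\ge 1$ satisfies*

$$\Phi(\mathcal A,\epsilon)\le\Phi(\mathcal A_0,\epsilon+\delta)+\Phi(\mathcal A_1,\epsilon-\delta). \tag{8}$$

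*Proof.* Pair coordinate $j\in[N/2]$ with $\bar j=j+N/2$, and erase different pairs independently. In pair $j$, erase both bits with probability $\epsilon-\delta_j$, each bit alone with probability $\delta_j$, and neither with probability $1-\epsilon-\delta_j$. If all $\delta_j$ equal $\epsilon(1-\epsilon)$, this is the BEC$(\epsilon)$.

The mean of $g(\mathcal E)$ is affine in each $\delta_j$. If $\tilde{\mathcal E}$ is the erased set outside pair $j$, the slope is

$$\mathbb E\big[g(\tilde{\mathcal E}\cup\{j\})+g(\tilde{\mathcal E}\cup\{\bar j\})-g(\tilde{\mathcal E})-g(\tilde{\mathcal E}\cup\{j,\bar j\})\big].$$

This is nonpositive because the increment (3) is monotone. Lowering each $\delta_j$ to $\delta$ therefore gives $H(X|Y)\le\mathbb E[g(\mathcal E)]$ under the new law.

Let $\mathcal E'$ be the set of pairs with at least one erasure, and $\mathcal E''$ the set of pairs with two. Under the new law, these are distributed as erasure sets of the BEC$(\epsilon+\delta)$ and the BEC$(\epsilon-\delta)$. For fixed $\mathcal E$, we have

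$$\begin{aligned}
g(\mathcal E)&\overset{(a)}=H(X'|X_{[N]\setminus\mathcal E})+H(X''|X_{[N]\setminus\mathcal E},X')\\
&\overset{(b)}\le H(X'|X'_{[N/2]\setminus\mathcal E'})+H(X''|X''_{[N/2]\setminus\mathcal E''},X').
\end{aligned}$$

Step (a) is the chain rule. Step (b) holds because the two bits of pair $j$ determine $X'_j$, while either bit together with $X'_j$ determines $X''_j$. Averaging proves (7).

If $X$ is uniform on an $\mathcal A$-code, then $X'$ is uniform on an $\mathcal A_0$-code. Given $X'=x'$, the vector $X''$ is uniform on an $\mathcal A_1$-code, which may depend on $x'$. This gives (8). ∎

At length one, $\Phi(\mathcal A,\epsilon)=\epsilon|\mathcal A|$. Choosing the largest $\delta$ at every step recovers the bound $\sum_{i\in\mathcal A}\epsilon_N^{(i)}$ of [6]. Choosing $\delta=0$ at every step gives

$$\Phi(\mathcal A,\epsilon)\le\epsilon K. \tag{9}$$

We will choose $\delta$ between these extremes, so that the erasure probability follows the rate.

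### B. Decreasing Information Sets

**Definition 2.** The set $\mathcal A$ is *decreasing* if it is closed under changing a digit $0$ to $1$, and under changing two adjacent digits $01$ to $10$. For $n\ge1$, its *imbalance* is $\Delta=\Delta(\mathcal A)\triangleq K_1-K_0$.

These are the information sets of the decreasing monomial codes of [15]. If $\mathcal A$ is decreasing, then $\Delta\ge0$ and every $\mathcal A_s$ is decreasing. The RM information set is decreasing, and (2) gives

$$\Delta(\mathcal A(r,n))=\binom{n-1}{r}\le\frac{N}{2\sqrt n}. \tag{10}$$

**Lemma 1.** *If $\mathcal A$ is decreasing and $0\le k<n$, then*

$$\sum_{s\in\{0,1\}^k}\Delta(\mathcal A_s)\le\Delta,\qquad \sum_{s\in\{0,1\}^k}|K_s-2^{-k}K|\le k\Delta. \tag{11}$$

*Proof.* For $n\ge2$, the second closure rule gives $K_{01}\le K_{10}$. Hence

$$\Delta(\mathcal A_0)+\Delta(\mathcal A_1)=\Delta-2(K_{10}-K_{01})\le\Delta.$$

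Iterating proves the first claim. Next, $K_{s0}$ and $K_{s1}$ equal $(K_s\mp\Delta(\mathcal A_s))/2$. The second sum in (11) thus grows by at most $\sum_s\Delta(\mathcal A_s)\le\Delta$ when $k$ increases by one. ∎

**Theorem 2.** *For every decreasing information set with $n\ge1$,*

$$\Phi(\mathcal A,1-R)\le K_1-K_0.$$

*Proof.* We use induction on $n$. Put $\delta=\Delta/N$. If $\delta\ge R(1-R)$, then (9) gives $\Phi(\mathcal A,1-R)\le NR(1-R)\le\Delta$. This case includes all three decreasing sets with $n=1$.

Otherwise, (8) applies with $\epsilon=1-R$. The rates of $\mathcal A_0$ and $\mathcal A_1$ are $R-\delta$ and $R+\delta$, so the induction hypothesis applies to both terms. We obtain

$$\Phi(\mathcal A,1-R)\le\Delta(\mathcal A_0)+\Delta(\mathcal A_1)\le\Delta. \qquad ∎$$

**Corollary 1.** *Let $\mathcal A$ be decreasing and $\epsilon<1-R$. Every $\mathcal A$-code satisfies*

$$\frac1N\sum_{j=1}^N H(X_j|Y)\le\frac{\Delta}{N(1-R-\epsilon)}.$$

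*Thus, if $\Delta/N\to0$, all such codes achieve the capacity of the BEC under bitwise decoding.*

*Proof.* The derivative (4) is nondecreasing, and its integral over $[\epsilon,1-R]$ is at most $\Delta$ by Theorem 2. Now use $H(X_j|Y)\le H(X_j|Y_{\sim j})$. ∎

For example, $\{b:\sum_j a_jb_j\ge\theta\}$ is decreasing if $a_1\ge\dots\ge a_n>0$. By the Berry–Esseen theorem, it has $\Delta/N\to0$ whenever $a_1/\|a\|_2\to0$.

The second closure rule cannot be dropped. For $n\ge2$, the set $\{b:b_n=1\}$ has $K_1=K_0$. With zero frozen bits, it gives $N/2$ repetition codes of length two, whose equivocation at $\epsilon=1/2$ is $N/8$.

The next lemma shows that sets of small imbalance are asymptotically independent of the polarization pattern. For RM codes, this phenomenon appears in [16].

**Lemma 2.** *Consider decreasing sets with $n\to\infty$, $\Delta/N\to0$ and $R\to R_\infty$. For every BMS channel $W$,*

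$$\frac1N\sum_{i\in\mathcal A}H(W_N^{(i)})\to R_\infty H(W).$$

*Proof.* Let $H_k$ be the entropy of the synthetic channel indexed by the first $k$ digits of a uniformly random binary sequence. This is a bounded martingale [1], so it converges in $L^1$. The sum in question, divided by $N$, is $\mathbb E[H_n\mathbb 1_{\mathcal A}]$. By (11),

$$\big|\mathbb E[H_n\mathbb 1_{\mathcal A}]-R\,H(W)\big|\le\mathbb E|H_n-H_k|+k\Delta/N.$$

Let $n\to\infty$ and then $k\to\infty$. ∎

**Remark 1.** For the RM information set, the bound $\sum_{i\in\mathcal A}\epsilon_N^{(i)}$ is therefore $(R\epsilon+o(1))N$, which is asymptotically no better than (9). Both extreme speeds of polarization give a linear bound. The intermediate speed gives $O(N/\sqrt n)$ even at capacity.

### C. The Reed–Muller Information Set

To control the block error probability, we let the erasure probability follow the rate of a slightly larger RM code. We first check that the required splits are allowed.

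**Lemma 3.** *For $1\le q\le n-2$,*

$$2^{-n}\binom{n-1}{q}\le R(q,n)\big(1-R(q,n)\big).$$

*Proof.* Let $a=\binom{n-1}q$, $S=\sum_{j<q}\binom{n-1}j$ and $T=\sum_{j>q}\binom{n-1}j$. Then $2^n=2(S+T+a)$ and $2^nR(q,n)=2S+a$. The claim reads $2a(S+T+a)\le(2S+a)(2T+a)$, or $a^2\le4ST$. This holds because

$$ST\ge\binom{n-1}{q-1}\binom{n-1}{q+1}=a^2\,\frac{q}{q+1}\cdot\frac{n-1-q}{n-q}\ge\frac{a^2}4. \qquad ∎$$

**Theorem 3.** *Let $0\le r<q\le n-1$ and $\epsilon\le1-R(q,n)$. Over the BEC$(\epsilon)$, every $\mathcal A(r,n)$-code satisfies*

$$P_B\le H(X|Y)\le\frac{\binom{n-1}{q}}{(2^{q-r+1})!}. \tag{12}$$

*Proof.* Fix an integer $c\ge1$ and put $d=2^{c+1}$. By monotonicity in $\epsilon$, it suffices to prove

$$\Phi\big(\mathcal A(q-c,n),\,1-R(q,n)\big)\le\frac1{d!}\binom{n-1}q \tag{13}$$

for all $0\le q\le n-1$. We use induction on $n$, with three cases.

If $q<c$, the information set is empty and the left side is zero. This covers $n=1$.

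If $c\le q=n-1$, the erasure probability is $1/N$. The inputs of two distinct codewords first differ at an information index, which has at least $c+1$ ones. By (1), we have $\mathrm{wt}(x)\ge\mathrm{wt}(x')$, and $\mathrm{wt}(x)=2\,\mathrm{wt}(x'')$ when $x'=0$. Applying this recursively to the difference of the codewords shows that the minimum distance is at least $d$. A codeword is thus determined once all but $d-1$ of its bits are known, so

$$g(\mathcal E)\le(|\mathcal E|-d+1)^+\le\binom{|\mathcal E|}{d}.$$

The mean of the right side is $\binom Nd N^{-d}\le1/d!$, as required.

If $c\le q\le n-2$, Lemma 3 allows $\delta=2^{-n}\binom{n-1}q$ in (8). The two new erasure probabilities are $1-R(q-1,n-1)$ and $1-R(q,n-1)$. By (2) and the induction hypothesis, the left side of (13) is at most

$$\frac1{d!}\left[\binom{n-2}{q-1}+\binom{n-2}{q}\right]=\frac1{d!}\binom{n-1}q. \qquad ∎$$

**Corollary 2.** *If $\gamma\triangleq1-\epsilon-R\ge1/\sqrt n$, then every dRM code of length $2^n$ and rate $R$ satisfies, over the BEC$(\epsilon)$,*

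$$P_B\le H(X|Y)\le2^{\,n-2^{\gamma\sqrt n}}. \tag{14}$$

*In particular, a gap of $\log_2(2n)/\sqrt n$ guarantees $P_B\le1/N$.*

*Proof.* Take $c=\lfloor\gamma\sqrt n\rfloor\ge1$ and $q=r+c$. Then $R(q,n)\le R+c/\sqrt{n+1}<1-\epsilon$, which also forces $q\le n-1$. Apply (12), using $\binom{n-1}q\le2^n$ and $d!\ge2^d$ for $d\ge4$. ∎

## IV. List Size of the Linear Codes

This section bounds $\bar D_m$ at all decoding stages over the BEC. At stage $m$, the later inputs are unconstrained, so the earlier ones are seen through a more complicated channel. We compare that channel with one that erases whole groups of bits.

### A. General Approach

Let $J=2^k$ and $t\in[J]$. For an erasure set $\mathcal E\subseteq[J]$ of the BEC$(\epsilon)$, define the random subspace

$$\mathcal P=\{w_1^t:\ w\in\mathbb F_2^J,\ \mathrm{supp}(w\boldsymbol G_J)\subseteq\mathcal E\}.$$

It is the ambiguity in the first $t$ inputs of a length-$J$ transform. The next proof uses the standard largest-maximizer argument behind Harder–Narasimhan filtrations.

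**Lemma 4.** *For every $\rho\in[0,1]$ and every subspace $\mathcal V\subseteq\mathbb F_2^t$,*

$$\mathbb E\dim(\mathcal V\cap\mathcal P)\le\rho\dim\mathcal V+\lambda,\qquad \lambda\triangleq\max_{0\le j\le t}\sum_{a=j+1}^t(\epsilon_J^{(a)}-\rho).$$

*Proof.* Let $\psi(\mathcal V)=\mathbb E\dim(\mathcal V\cap\mathcal P)-\rho\dim\mathcal V$. The dimension formula gives

$$\psi(\mathcal V+\mathcal V')+\psi(\mathcal V\cap\mathcal V')\ge\psi(\mathcal V)+\psi(\mathcal V').$$

A sum of maximizers is therefore a maximizer, so there is a unique largest maximizer $\mathcal V^*$. It is invariant under every invertible linear map that preserves the law of $\mathcal P$.

We now construct such maps. Label the columns of $\boldsymbol G_J$ by $z\in\mathbb F_2^k$ so that row $b$ evaluates the monomial $\mu_b=\prod_{j:b_j=0}z_j$. For $p\in[k]$, the substitution

$$z_p\mapsto z_p+z_{p+1}\cdots z_k$$

permutes the columns, where an empty product equals one. It fixes $\mu_b$ if $b_p=1$. Otherwise, it sends $\mu_b$ to $\mu_b+\mu_{b'}$, where $b'=b_1\cdots b_{p-1}10\cdots0$ is a later index.

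On inputs, this permutation thus acts as $w\mapsto w\boldsymbol\Sigma_p$, with $\boldsymbol\Sigma_p$ upper triangular and of unit diagonal. The leading $t\times t$ block of $\boldsymbol\Sigma_p$ preserves the law of $\mathcal P$, since erasures are i.i.d.

Suppose $v\in\mathcal V^*$ has its first nonzero entry at $a<t$. Let $p$ be the position of the last zero in the string of $a$. Then $(\boldsymbol\Sigma_p)_{a,a+1}=1$. The sum of $v$ and its image lies in $\mathcal V^*$ and has its first nonzero entry at $a+1$. Starting from the smallest possible $a$ and repeating, we conclude that $\mathcal V^*=\mathcal T_j\triangleq\{v:v_1^j=0\}$ for some $0\le j\le t$.

Finally, $\dim(\mathcal T_{a-1}\cap\mathcal P)-\dim(\mathcal T_a\cap\mathcal P)$ is the indicator that synthetic channel $a$ is erased. Hence $\psi(\mathcal T_j)=\sum_{a=j+1}^t(\epsilon_J^{(a)}-\rho)\le\lambda$. ∎

**Theorem 4.** *Let $\mathcal A$ be decreasing and $0\le k<n$. For every linear $\mathcal A$-code, every BEC and every $m\in[N]$,*

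$$\underline D_m\le\bar D_m\le\underline D_m+(k+1)\Delta+2^{-k}N. \tag{15}$$

*Proof.* Put $J=2^k$, $M=N/J$ and $\rho=1-R$. By (5) and (6), the difference $\bar D_m-\underline D_m$ starts at zero and grows by at most one per stage. It suffices to bound it by $(k+1)\Delta$ when $m=tM$ with $t\in[J]$.

Cut $u$ into $J$ consecutive blocks of length $M$. Write $\mathcal A_a$ and $K_a$ for the information set of block $a$ and its size. Multiply block $a$ by $\boldsymbol G_M$, and use the result as column $a$ of an $M\times J$ matrix $\boldsymbol w$. Since $\boldsymbol G_N=\boldsymbol G_J\otimes\boldsymbol G_M$, the code bits are the entries of $\boldsymbol w\boldsymbol G_J$.

Let $\mathcal B$ be the space of $M\times t$ matrices arising from inputs $u_1^m$ that obey the frozen constraints up to stage $m$. The later columns are unconstrained, so

$$D_m=\dim\{\boldsymbol v\in\mathcal B:\text{row }\ell\text{ of }\boldsymbol v\text{ lies in }\mathcal P_\ell\text{ for all }\ell\in[M]\}, \tag{16}$$

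where the $\mathcal P_\ell$ are independent copies of $\mathcal P$.

Replace the $\mathcal P_\ell$, one at a time, by independent spaces equal to $\mathbb F_2^t$ with probability $\rho$ and to $\{0\}$ otherwise. To analyze one replacement, fix the spaces of the other rows. Project the matrices in $\mathcal B$ that satisfy those other constraints onto row $\ell$. If this projection has image $\mathcal V$ and kernel dimension $c$, the dimension in (16) equals $c+\dim(\mathcal V\cap\mathcal P_\ell)$. After the replacement, its mean is $c+\rho\dim\mathcal V$. By Lemma 4, each replacement lowers the mean by at most $\lambda$.

After all replacements, we are left with the matrices in $\mathcal B$ whose nonzero rows lie in an erasure set of the BEC$(\rho)$. Among those whose first $a-1$ columns vanish, column $a$ belongs to a fixed linear $\mathcal A_a$-code and is supported on that erasure set. Adding dimensions over $a$ gives

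$$\bar D_m\le M\lambda+\sum_{a=1}^t\Phi(\mathcal A_a,\rho). \tag{17}$$

Theorem 2 and the Lipschitz bound from (4) imply

$$\Phi(\mathcal A_a,\rho)\le\Delta(\mathcal A_a)+(K_a-MR)^+.$$

Conservation of entropy within block $a$ gives

$$M(\epsilon_J^{(a)}-\rho)=\sum_{i\text{ in block }a}\big(\epsilon_N^{(i)}-\mathbb 1_{\mathcal F}(i)\big)+MR-K_a,$$

so $M\lambda\le\underline D_m+\sum_a(MR-K_a)^+$. Substituting both estimates into (17) and using Lemma 1, we get

$$\bar D_m-\underline D_m\le\sum_a\Delta(\mathcal A_a)+\sum_a|K_a-MR|\le(k+1)\Delta. \qquad ∎$$

### B. The dRM Ensemble

A heuristic Markov model in [6, Sec. III-B] leads to the approximation $\hat D_0=0$ and

$$\hat D_m=\begin{cases}\hat D_{m-1}+\epsilon_N^{(m)},&m\in\mathcal A,\\ \hat D_{m-1}-(1-\epsilon_N^{(m)})(1-2^{-\hat D_{m-1}}),&m\in\mathcal F.\end{cases}$$

We can now justify it to first order. Let $F_\epsilon$ be the continuous function on $[0,1]$ with $F_\epsilon(m/N)=\frac1N\sum_{i\le m}\epsilon_N^{(i)}$ for all $m$ and $N$. It is well defined and $1$-Lipschitz because $\epsilon_{2N}^{(2i-1)}+\epsilon_{2N}^{(2i)}=2\epsilon_N^{(i)}$.

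**Corollary 3.** *Uniformly over all linear dRM codes, all BECs and all stages,*

$$|\bar D_m-\hat D_m|=O\big(N\log n/\sqrt n\big).$$

*For any sequence of such codes with $n\to\infty$ and $R\to R_\infty$, uniformly in $w\in[0,1]$,*

$$\frac1N\bar D_{\lfloor wN\rfloor}\to\max_{0\le v\le w}\big\{F_\epsilon(w)-F_\epsilon(v)-(1-R_\infty)(w-v)\big\}. \tag{18}$$

*Proof.* Take $k=\lceil\frac12\log_2n\rceil$. By (10) and (15), $\bar D_m-\underline D_m=O(N\log n/\sqrt n)$.

Since $1-2^{-x}\le x$ for $x\ge0$, the sequence $\hat D_m$ is nonnegative. Its $i$-th increment is $\epsilon_N^{(i)}-\mathbb 1_{\mathcal F}(i)$ plus a term in $[0,2^{-\hat D_{i-1}}]$. Hence $\hat D_m\ge\underline D_m$. Let $j\le m$ be the last index with $\hat D_j\le n$. The extra terms after $j$ sum to at most $1+N2^{-n}=2$, so $\hat D_m\le\underline D_m+n+2$. This proves the first claim.

By (11), $|\mathcal F^{(m)}|$ differs from $(1-R)m$ by at most $k\Delta+2^{-k}N=o(N)$. Inserting this into (6) proves (18). ∎

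**Remark 2.** By [6, Sec. IV-B], $\Pr\{|D_m-\bar D_m|>\beta N\}\le2e^{-\beta^2N/2}$. A union bound shows that $\max_mD_m/N$ converges in probability to the maximum of (18) over $w$. Over the BEC, linear dynamic frozen bits can therefore neither raise nor lower the exponent of the peak list length of an RM code.

## V. General BMS Channels

A BMS channel $W$ is equivalent to a BSC whose crossover probability $\Theta\in[0,1/2]$ is random and known to the receiver [17, Ch. 4]. Put $\zeta=2\sqrt{\Theta(1-\Theta)}$, and define

$$\epsilon_W\triangleq\mathbb E\log_2(1+\zeta),\qquad\kappa(W)\triangleq\Pr(\Theta=0).$$

By Jensen's inequality, $1-\epsilon_W$ is at least the cutoff rate $1-\log_2(1+\mathbb E\zeta)$.

### A. Linear Frozen Functions

Erasure bounds transfer to other channels by a method of Samorodnitsky [18] and of Hązła, Samorodnitsky and Sberlo [19]. We include the short argument in the form needed here.

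**Corollary 4.** *If $\gamma\triangleq1-\epsilon_W-R\ge1/\sqrt n$, then every linear dRM code of length $2^n$ and rate $R$ has $P_B\le2^{n-2^{\gamma\sqrt n}}$ over $W$.*

*Proof.* For the code $\mathcal C$, let $A(\zeta_1^N)=\sum_{x\in\mathcal C}\prod_{j:x_j=1}\zeta_j$. Conditioning on the crossover probabilities, the union–Bhattacharyya bound gives

$$P_B\le\mathbb E\min\{1,A-1\}\le\mathbb E\log_2A.$$

Fix all variables except $\zeta_j$, and write $A=A_0+\zeta_jA_1$ with $A_0\ge1$ and $A_1\ge0$. The MacWilliams identity

$$A=\frac{|\mathcal C|}{2^N}\sum_{v\in\mathcal C^\perp}\prod_{i=1}^N\big(1+(-1)^{v_i}\zeta_i\big),$$

evaluated at $\zeta_j=-1$, shows that $A_0\ge A_1$. Thus $\log_2A=\log_2(A_0-A_1+A_12^t)$ is convex in $t=\log_2(1+\zeta_j)\in[0,1]$.

It follows that replacing $\zeta_j$ by an independent Bernoulli$(\epsilon_W)$ variable cannot decrease $\mathbb E\log_2A$. After all replacements, $A$ counts the codewords supported on an erasure set of the BEC$(\epsilon_W)$. The mean of $\log_2A$ is then the equivocation over that BEC, and (14) applies. ∎

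### B. Arbitrary Frozen Functions

**Theorem 5.** *Let $W$ be a BMS channel, and let $R(r_n,n)\to R_\infty\in(0,1)$.*

1. *If $R_\infty<\kappa(W)$, then $P_B\to0$ uniformly over all $\mathcal A(r_n,n)$-codes.*
2. *If $R_\infty>\kappa(W)$, there are $\mathcal A(r_n,n)$-codes, not necessarily linear, whose block error probability tends to one under every decoder.*

*Proof.* Discarding all outputs with $\Theta>0$ produces a BEC$(1-\kappa(W))$. The first part follows from Corollary 2.

For the second part, we use the frozen functions to crowd the codewords into small Hamming balls. Let $I(p)$ be the mutual information of $W$ with Bernoulli$(p)$ input. Then

$$\frac{I(p)}{h(p)}=\mathbb E\left[\frac{h(\Theta+p-2p\Theta)-h(\Theta)}{h(p)}\right].$$

The ratio inside the expectation lies in $[0,1]$. It equals one if $\Theta=0$, and otherwise tends to zero as $p\to0$. By dominated convergence, $I(p)/h(p)\to\kappa(W)$. Fix $p\in(0,1/2)$ and $\tau$ with

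$$I(p)<\tau<R_\infty h(p). \tag{19}$$

We use the shaping method of Honda and Yamamoto [20]. Let $\Xi\boldsymbol G_N$ have i.i.d. Bernoulli$(p)$ entries, and put

$$H_i=H(\Xi_i|\Xi_1^{i-1}),\qquad\mathcal H=\{i:H_i\ge1-N^{-2}\}.$$

Source polarization gives $|\mathcal H|/N\to h(p)$ [20], [21]. Since $\sum_iH_i=Nh(p)$, we also have $\sum_i|H_i-\mathbb 1_{\mathcal H}(i)|=o(N)$. The $H_i$ are the synthetic-channel entropies of the BSC$(p)$. With $\mathcal A=\mathcal A(r_n,n)$ and $\mathcal I=\mathcal A\cap\mathcal H$, Lemma 2 yields

$$|\mathcal I|/N\to R_\infty h(p). \tag{20}$$

Generate $\tilde\Xi$ sequentially. Use a fair bit for $i\in\mathcal H$, and use the conditional law of $\Xi_i$ given the past otherwise. The chain rule gives

$$D(P_\Xi\|P_{\tilde\Xi})=\sum_{i\in\mathcal H}(1-H_i)\le1/N.$$

By Pinsker's inequality, $\tilde\Xi\boldsymbol G_N$ has weight within $N^{2/3}$ of $pN$ with probability $1-o(1)$. By averaging, we can fix all sampling randomness except the bits in $\mathcal I$ and retain this property. We obtain a map $a\mapsto\xi(a)$ on $\{0,1\}^{\mathcal I}$ such that:

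- $\xi_{\mathcal I}(a)=a$;
- for $i\notin\mathcal I$, the bit $\xi_i(a)$ depends only on the entries of $a$ before $i$;
- $\xi(a)\boldsymbol G_N$ has weight within $N^{2/3}$ of $pN$ for a fraction $1-o(1)$ of all $a$.

Define an $\mathcal A$-code by $u_i=\xi_i(u_{\mathcal I})$ for $i\in\mathcal F$. For a uniform message, the vector $V=U\oplus\xi(U_{\mathcal I})$ vanishes outside $\mathcal A\setminus\mathcal I$. On that set it is uniform and independent of $U_{\mathcal I}$.

Give $V$ to the receiver. By channel symmetry, it can remove $V\boldsymbol G_N$. It must still decode $U_{\mathcal I}$ from a noisy observation $Y$ of $\tilde X=\xi(U_{\mathcal I})\boldsymbol G_N$.

Let $Q$ be the output law of $W$ for Bernoulli$(p)$ input. Since decoding regions are disjoint, every decoder satisfies

$$\Pr(\text{correct})\le\Pr\left\{\sum_{j=1}^N\log_2\frac{W(Y_j|\tilde X_j)}{Q(Y_j)}>N\tau\right\}+2^{N\tau-|\mathcal I|}.$$

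Given $\tilde X$ of weight $(p+o(1))N$, the summands are independent, and their sum has mean $(I(p)+o(1))N$. Their variances are bounded, because $p$ is fixed and $\theta\log^2\theta$ is bounded on $[0,1]$. The first term vanishes by Chebyshev's inequality and (19). The second vanishes by (19) and (20). ∎

**Remark 3.** The threshold $\kappa(W)$ equals the capacity $1-\mathbb E\,h(\Theta)$ only when $\Theta\in\{0,1/2\}$ almost surely. Erasure channels are thus the only BMS channels for which the RM information set alone guarantees capacity. For the BSC with positive crossover probability and for the Gaussian channel, $\kappa(W)=0$. At any fixed positive rate below their cutoff rates, all linear dRM codes are reliable, while some nonlinear ones fail with probability tending to one.

## VI. Conclusion

We asked whether dynamic frozen bits can ruin an RM code. Over the BEC, every choice achieves capacity under ML decoding, and every linear choice has the same normalized entropy profile under SCL decoding. Both results come from slowing polarization until it matches the rate profile. Over every other BMS channel, some nonlinear choice fails below capacity.

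Two questions remain. The first is whether all linear dRM codes achieve capacity on general BMS channels; by Theorem 5, a proof must use linearity. The second is the true worst-case gap to capacity over the BEC. Our bound $O(\log n/\sqrt n)$ is too weak to predict performance at practical lengths, and it is far from the $N^{-1/2+o(1)}$ known for the RM code [13].
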